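# Monotone Threshold Iteration for ANN-to-SNN Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

When an Artificial Neural Network (ANN) is converted to a Spiking Neural Network (SNN), each spiking neuron needs a threshold. Huang et al. (2025) choose it by iteration. Their main theorem asserts that, for a Gaussian input with mean $\mu$ and variance $\sigma^2$, the iteration converges from every positive initial value to the globally optimal threshold. However, this theorem is false as stated, so it cannot be proved at full strength. This article gives an elementary proof of a corrected version. Convergence holds for all parameters because the update is an increasing map. The limit is globally optimal if the neuron has one nonzero output level or if $\mu\le3\sigma$. With two or more such levels and $\mu\ge4\sigma$, a whole interval of initial values leads to suboptimal thresholds.

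## 1. Introduction

SNNs communicate through discrete spikes, so a spiking neuron run for a finite time represents only finitely many values. When it replaces a Rectified Linear Unit (ReLU), a small threshold clips large activations and a large threshold quantizes them coarsely. The threshold iteration method of Huang et al. (2025) balances these errors without training.

Theorem 4.10 of that paper guarantees convergence and global optimality. We regard it as the main theorem, since the other theorems there are algebraic consequences of the definition of differential coding. Its proof expands the error into Gaussian integrals and then follows the signs of three derivatives. Unfortunately, the sign argument is invalid, and the optimality conclusion can fail.

In this article, we write the spike count as a sum of indicators, which gives the error and its derivative in a few lines. The contributions are:

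- We prove the convergence assertion at full strength (Theorem 4.2).
- We prove the optimality assertion for any number of levels when $\mu\le3\sigma$, and for any mean when there is one nonzero level (Theorem 4.6).
- We disprove it whenever $\mu\ge4\sigma$ and there are at least two nonzero levels (Theorem 4.7).

## 2. Related Works

### 2.1. Alternating Optimization of Quantizers

Lloyd (1982) and Max (1960) characterized optimal quantizers through separate conditions on cells and output levels. Threshold iteration alternates between these conditions with the levels kept equally spaced. The same alternation is used for codebooks with an adaptive scale (Carreira-Perpiñán & Idelbayev, 2017). For freely placed levels, a log-concave density has a unique local optimum (Trushkin, 1982). However, that result does not cover equally spaced levels.

### 2.2. Optimal Step Size of Uniform Quantizers

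Na & Neuhoff (2018) studied the convexity of the error of symmetric uniform quantizers by applying the Euler–Maclaurin formula to its second derivative. We borrow this idea in Lemma 4.5.

The closest result is Proposition 1 of von Berg et al. (2026), which gives a unique critical point for a centered Gaussian. It implies the uniqueness in Theorem 4.6 at $\mu=0$. The centered version of Equation (5) and the comparison with an infinite grid also appear there. Our proofs use neither paper's results, and we know of no earlier correction of Theorem 4.10.

## 3. Preliminaries

### 3.1. Threshold Iteration

**Assumption 3.1.** The input $X$ is normal with mean $\mu\in\mathbb R$ and variance $\sigma^2>0$.

**Definition 3.2.** For an integer $N\ge1$, let $q(t)=\operatorname{clamp}(\lfloor t+\frac12\rfloor,0,N)$ and $x_+=\max(x,0)$. The conversion error at threshold $\theta>0$ is

$$QE(\theta)=\int_{\mathbb R}\Big(\frac\theta N\,q\Big(\frac{Nx}\theta\Big)-x_+\Big)^2e^{-(x-\mu)^2/(2\sigma^2)}\,dx .$$

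With $z_i=\big((i-\frac12)\theta/N-\mu\big)/\sigma$, threshold iteration is the update $\theta\leftarrow k_1\theta$, where

$$k_1=\frac{\mu\Big(1-\frac1N\sum_{i=1}^N\operatorname{erf}\frac{z_i}{\sqrt2}\Big)+\frac\sigma N\sqrt{\frac2\pi}\sum_{i=1}^Ne^{-z_i^2/2}}{\theta\Big(1-\sum_{i=1}^N\frac{2i-1}{N^2}\operatorname{erf}\frac{z_i}{\sqrt2}\Big)}.\tag{1}$$

This is Equation (27) of Huang et al. (2025), where $N$ is written $n$.

Dividing $X$ and $\theta$ by $\sigma$ preserves $k_1$ and multiplies $QE$ by a constant. We therefore take $\sigma=1$ in all lemmas and proofs.

### 3.2. Gaussian Tail Functions

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Define

$$h(z)=\frac{\varphi(z)}{\bar\Phi(z)},\qquad \ell(z)=\mathbb E(Z-z)_+=\bar\Phi(z)\big(h(z)-z\big)>0 .$$

Then $\ell'=-\bar\Phi$ and $\ell(-z)=z+\ell(z)$. We use the classical fact that $h$ is convex on $\mathbb R$ with $0<h'<1$ (Sampford, 1953). Since $h(0)=\sqrt{2/\pi}$ and $h'(0)=2/\pi$, it gives

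$$0.79+0.63z\le h(z)\le z+0.8\qquad(z\ge0).\tag{2}$$

All decimal bounds below can be checked from tables of $\varphi$, $\Phi$ and the exponential function.

## 4. Method

In this section, we first express the update and the error through the same sums and deduce convergence. We then give conditions under which the limit is optimal and conditions under which it is not.

### 4.1. Convergence of Threshold Iteration

We work with the step $s=\theta/N$, the cell boundaries $x_i=(i-\frac12)s$ and the density $p(x)=\varphi(x-\mu)$. Writing $q=q(X/s)$, set

$$D(s)=\mathbb E(sq-X_+)^2,\qquad A(s)=\mathbb E[qX],\qquad B(s)=\mathbb E[q^2].$$

Thus $QE(\theta)=\sqrt{2\pi}\,D(s)$. We also put $w(t)=q(t)(t-q(t))$ and, with $z=x-\mu$,

$$u(x)=\mathbb E\big[(2x-X)\mathbf 1_{X\ge x}\big]=(2x-\mu)\bar\Phi(z)-\varphi(z)=x\bar\Phi(z)-\ell(z).\tag{3}$$

**Lemma 4.1.** The update and the error satisfy

$$k_1s=\Psi(s):=A(s)/B(s),\tag{4}$$

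$$D(s)=\mathbb EX_+^2-2s\sum_{i=1}^N\ell(x_i-\mu),\tag{5}$$

$$D'(s)=2\sum_{i=1}^Nu(x_i)=2B(s)\big(s-\Psi(s)\big)=-2s\,\mathbb E\,w(X/s).\tag{6}$$

Moreover, $u$ has exactly one zero on $(0,\infty)$, where it changes from negative to positive.

In particular, the fixed points of $\Psi$ are the critical points of $D$.

**Theorem 4.2.** For all $N$, $\mu$ and $\sigma$, the update is a strictly increasing map. From every positive initial value, the thresholds converge monotonically to a positive critical point of $QE$.

Lemma 4.1 and Theorem 4.2 are proved in Appendix A.

### 4.2. Optimality of the Limit

For optimality, it suffices that $D$ have only one critical point. When the density decreases on $(0,\infty)$, one integration by parts shows this.

**Lemma 4.3.** If $\mu\le0$, then $D$ has at most one critical point.

For positive means, we treat large and small steps separately.

**Lemma 4.4.** If $N\ge2$, $\mu\le3$ and $s\ge2$, then $D'(s)>0$.

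**Lemma 4.5.** If $N\ge2$, $0\le\mu\le3$, $s\le2$ and $D'(s)=0$, then $D''(s)>0$.

**Theorem 4.6.** Suppose that $N=1$ or $\mu\le3\sigma$. Then $QE$ has exactly one critical point, which is its global minimizer. Threshold iteration converges to it from every positive initial value.

Appendices B, C and D prove the lemmas, and Appendix E combines them.

### 4.3. Failure of Optimality for Large Means

A narrow Gaussian can be placed near any of the $N$ nonzero levels. The iteration can become trapped with the mean near the first level, although a finer grid would do better.

**Theorem 4.7.** Suppose that $N\ge2$ and $\mu\ge4\sigma$. Then the update maps $[N(\mu-0.4\sigma),\,N\mu]$ into itself, and this interval contains no global minimizer of $QE$.

The proof is given in Appendix F. For example, take any $N\ge2$ with $\mu=1/N$ and $\sigma=1/(4N)$. The default initial value $\theta=1$ in Algorithm 1 of Huang et al. (2025) then gives a suboptimal limit.

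## 5. Comparison with the Original Proof

Appendices G and H of Huang et al. (2025) evaluate two auxiliary errors cell by cell to show that an update decreases $QE$. Our Appendix A needs neither auxiliary error, and it proves convergence of the thresholds themselves.

Their Appendix I studies a function $f(\theta)$, equal to $-D'(\theta/N)/N$ in our normalization. Step 3 there infers that $f''$ changes sign once from the signs of its $N$ summands. However, the summands change sign at different points, so the inference is invalid for $N\ge2$. Theorem 4.7 shows that no other argument can fill this gap.

## 6. Conclusion

This article derives the convergence of threshold iteration from monotonicity. It proves global optimality for $\mu\le3\sigma$, which covers every Gaussian input that activates the ReLU with probability at most $0.998$.

The result falls short of the original statement, which is false for $N\ge2$ and $\mu\ge4\sigma$. For $N\ge2$ and $3\sigma<\mu<4\sigma$, we prove convergence but leave optimality undecided.

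## A. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Since $q=\sum_i\mathbf 1_{X\ge x_i}$ and $q^2=\sum_i(2i-1)\mathbf 1_{X\ge x_i}$,

$$A=\sum_{i=1}^N\big(\mu\bar\Phi(x_i-\mu)+p(x_i)\big),\qquad B=\sum_{i=1}^N(2i-1)\bar\Phi(x_i-\mu),\qquad A-\frac s2B=\sum_{i=1}^N\ell(x_i-\mu).\tag{7}$$

Substitute $\operatorname{erf}(z/\sqrt2)=1-2\bar\Phi(z)$ in (1). The numerator becomes $2A/N$ and the denominator becomes $2sB/N$, which proves (4).

As $qX_+=qX$, we have $D=\mathbb EX_+^2-2sA+s^2B$, which is (5). Differentiating (5) gives $D'=2\sum_iu(x_i)$. By (3), this sum equals $sB-A=-s\,\mathbb Ew(X/s)$, which proves (6).

Finally, $u(x)/\bar\Phi(x-\mu)=2x-\mu-h(x-\mu)$ is negative at $x=0$ and has derivative greater than $1$. ∎

*Proof of Theorem 4.2.* From (7), $B'=-2\sum_i(i-\frac12)^2p(x_i)<0$ and $A'=\frac s2B'$. Hence

$$\Psi'=\frac{-B'}{B^2}\Big(A-\frac s2B\Big)>0 .$$

By Lemma 4.1, $\Psi(s)>s$ for all small $s$ and $\Psi(s)<s$ for all large $s$. Every initial step therefore lies in a compact interval of $(0,\infty)$ that $\Psi$ maps into itself. An orbit of an increasing map is monotone, so it converges in that interval. By continuity, its limit is a fixed point. ∎

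## B. Proof of Lemma 4.3

*Proof.* We use the partial-integral argument familiar from Laguerre's rule of signs. Suppose $D'(s)=0$, and let

$$V(t)=\int_0^tw(v)p(sv)\,dv .$$

By (6), $V(\infty)=0$.

The function $w$ vanishes on $[0,\frac12)$ and equals $i(t-i)$ on $[i-\frac12,i+\frac12)$ for $1\le i\le N$. Since $p$ decreases on $(0,\infty)$, the integral over any initial part of such a cell is negative. Thus $V<0$ on $(\frac12,N]$. Beyond $N$ we have $w>0$, so $V$ increases to $0$. Hence $V<0$ on $(\frac12,\infty)$.

For $s'>s$, the ratio

$$\kappa(t)=\frac{p(s't)}{p(st)}=\exp\Big(-\tfrac12(s'^2-s^2)t^2+\mu(s'-s)t\Big)$$

has negative derivative for $t>0$. Therefore

$$\int_0^\infty w(t)p(s't)\,dt=\int_0^\infty V'\kappa=-\int_0^\infty V\kappa'<0 .$$

By (6), $D'(s')>0$, so no critical point lies to the right of another. ∎

## C. Proof of Lemma 4.4

*Proof.* **Step 1: The case $\mu=3$.** Equation (3) gives the following values, rounded to four decimals.

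| $t$ | $1$ | $1.3$ | $1.6$ |
|---|---|---|---|
| $u(t)$ | $-1.0312$ | $-0.4762$ | $0.0341$ |
| $u(3t)$ | $1.1011$ | $0.6174$ | $0.1582$ |

By Lemma 4.1, $u>0$ on $[1.6,\infty)$. Setting $t=s/2$ in (6), it therefore suffices to show that $U(t)=u(t)+u(3t)$ is positive on $[1,1.6]$.

With $z=x-3$, we have $u''(x)=(xz-3)\varphi(z)$. This is negative for $x\in[1,1.6]$. Everywhere it is at most $2z^2\varphi(z)\le4\varphi(\sqrt2)<0.6$, because $z^2+3z-3\le2z^2$.

Thus $U''\le5.4$ on $[1,1.6]$, and $U$ lies at most $5.4\cdot0.3^2/8<0.061$ below its piecewise linear interpolant at the three nodes. All three values of $U$ exceed $0.069$, so $U>0$.

**Step 2: The case $\mu<3$.** We use the probabilistic form of the maximum principle for the heat equation. Let $W$ be a standard Brownian motion started at $\mu$, so that $W_1$ has the law of $X$. Let $\tau$ be the first $t<1$ with $W_t=3\sqrt{1-t}$, and put $\tau=1$ if there is none.

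If $\tau=1$, then $W_1\le0$ and $w(W_1/s)=0$. If $\tau<1$, the strong Markov property shows that $W_1$ is conditionally distributed as $\sqrt{1-\tau}\,Y$ with $Y\sim\mathcal N(3,1)$. Step 1, applied with step $s/\sqrt{1-\tau}\ge2$, then shows that $w(W_1/s)$ has negative conditional mean.

Since $\mathbb P(\tau<1)\ge\mathbb P(W_1>0)>0$, we obtain $\mathbb Ew(X/s)<0$. By (6), $D'(s)>0$. ∎

## D. Proof of Lemma 4.5

*Proof.* Fix the critical point $s$ and the constant $c=\max(1,\frac32s^2)\in[1,6]$. With $z=x-\mu$, define

$$g(x)=xu'(x)+(c-1)u(x)=x\bar\Phi(z)\big(c+1-xh(z)\big)-(c-1)\ell(z).\tag{8}$$

By (6) and $D'(s)=0$, we have $sD''(s)=2\sum_{i=1}^Ng(x_i)$.

**Step 1: The infinite sum is positive.** Let $r(t)=\operatorname{dist}(t,\mathbb Z)^2$. For a grid without upper clipping, the derivation of (5) gives

$$D_\infty(s):=\mathbb EX_+^2-2s\sum_{i\ge1}\ell(x_i-\mu)=s^3\int_0^\infty r(t)p(st)\,dt .$$

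Gaussian decay permits differentiation under the sum and the integral. Computing $D_\infty''+(c-1)D_\infty'/s$ in both ways yields

$$I:=\frac2s\sum_{i\ge1}g(x_i)=\int_0^\infty r(x/s)K(x)\,dx,\qquad K=(3c+3)p+(c+5)xp'+x^2p''.$$

Here $\int_0^\infty K=2c\,\Phi(\mu)$ and $K'(0)=(4c+8)\mu p(0)\ge0$.

Let $R$ be the $1$-periodic function equal to $\frac{t^4}{12}-\frac{t^2}{24}+\frac1{384}$ on $[-\frac12,\frac12]$. It is $C^2$, with $R''=r-\frac1{12}$, $R'(0)=0$ and $|R|\le R(0)=\frac1{384}$. Two integrations by parts and $s^2\le\frac23c$ give

$$I=\frac{c\,\Phi(\mu)}6+s^2R(0)K'(0)+s^2\int_0^\infty R(x/s)K''(x)\,dx\ \ge\ \frac c{576}\Big(96\,\Phi(\mu)-\int_{\mathbb R}|K''|\Big).$$

The identity $xp^{(j)}=\mu p^{(j)}-p^{(j+1)}-jp^{(j-1)}$ rewrites $K$ as

$$K=p^{(4)}-2\mu p'''+(\mu^2-c)p''+(c+1)\mu p'+2cp .$$

By the Cauchy–Schwarz inequality and the Hermite orthogonality $\int_{\mathbb R}p^{(j)}p^{(k)}/p=j!\,\delta_{jk}$,

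$$\Big(\int_{\mathbb R}|K''|\Big)^2\le\int_{\mathbb R}\frac{(K'')^2}{p}=720+480\mu^2+24(\mu^2-c)^2+6(c+1)^2\mu^2+8c^2 .$$

The right side is convex in $c$. It equals $752+456\mu^2+24\mu^4$ at $c=1$ and $1872+486\mu^2+24\mu^4$ at $c=6$. It is therefore at most $(45+5.4\mu^2)^2$.

The function $96\,\Phi(\mu)-45-5.4\mu^2$ is concave on $[0,3]$ and exceeds $2$ at both endpoints. Hence $I>0$.

**Step 2: Truncation preserves positivity.** Note that $x\,h(x-\mu)$ increases for $x>0$.

If $c=1$, then (8) shows that $g$ changes sign only from positive to negative. Either the first $N$ terms are all positive or all later terms are negative. In both cases $\sum_{i\le N}g(x_i)>0$.

If $c>1$, then $0.8<s\le2$. At the critical point, (7) and $q\le N$ give

$$\mu\,\mathbb Eq\le A=sB\le Ns\,\mathbb Eq .$$

Thus $Ns\ge\mu$. For $i>N$, it follows that $x_i-\mu\ge s/2$, and $N\ge2$ gives $x_i\ge5s/2$. By (2),

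$$x_i\,h(x_i-\mu)\ge2.5s\,(0.79+0.315s)>1+1.5s^2=c+1 .$$

The strict inequality holds because the difference is concave and is positive at $s=0.8$ and $s=2$. By (8), all terms with $i>N$ are negative, so again $\sum_{i\le N}g(x_i)>0$. ∎

## E. Proof of Theorem 4.6

*Proof.* By Lemma 4.1, $D'$ is negative for small $s$ and positive for large $s$. Thus $D$ attains its minimum at a critical point. By Theorem 4.2, it remains to show that there is no other critical point.

If $N=1$, then $D'(s)=2u(s/2)$ has one zero. If $\mu\le0$, apply Lemma 4.3. Otherwise, Lemmas 4.4 and 4.5 give $D''>0$ at every critical point. Between two such points, $D$ would have an interior maximum with $D'=0$ and $D''\le0$, which is impossible. ∎

## F. Proof of Theorem 4.7

*Proof.* In terms of the step, the interval is $J=[\mu-0.4,\mu]$, where $\mu\ge4$.

**Step 1: The interval is invariant.** Since $\Psi$ increases, by (6) it suffices to show that $D'(\mu-0.4)<0<D'(\mu)$.

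At $s=\mu$, put $z=\mu/2\ge2$. By (3) and (2),

$$u(x_1)+u(x_2)=2\bar\Phi(z)\big(2z-h(z)\big)>0 .$$

All later terms are then positive by Lemma 4.1, so $D'(\mu)>0$.

At $s=\mu-0.4$, we bound the terms of (6) separately.

- For $i=1$, we have $u(x_1)=\mathbb E[(s-X)\mathbf 1_{X\ge s/2}]\le s-\mu=-0.4$.
- For $i=2$, put $z=x_2-\mu=\mu/2-0.6\ge1.4$. Then $u(x_2)=(4z+1.2)\bar\Phi(z)-\varphi(z)$. Its derivative in $z$ is $4\bar\Phi(z)-(3z+1.2)\varphi(z)$, which is negative because $z\bar\Phi(z)<\varphi(z)$. Hence $u(x_2)\le6.8\,\bar\Phi(1.4)-\varphi(1.4)<0.3995$.
- For $i\ge3$, we have $z=x_i-\mu\ge\max(\mu,i+2)$. Hence $u(x_i)\le2z\bar\Phi(z)\le2\varphi(i+2)$, and these terms total less than $10^{-5}$.

The sum is negative, so $D'(\mu-0.4)<0$.

**Step 2: Every step in $J$ can be improved.** By (5), minimizing $D$ means maximizing $G(s)=s\sum_{i\le N}\ell(x_i-\mu)$. For $s\in J$, set

$$s'=\mu-\frac s2\ge\frac s2,\qquad y=\mu-\frac{3s'}2\ge0.7 .$$

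Keeping the first two terms of $G(s')$ and using $\ell(-z)=z+\ell(z)$ gives

$$G(s')\ge s'\Big(\mu-\frac{s'}2+y+\ell(y)\Big)\ge ss'+\frac s2\,\ell(y).$$

On $[0.7,\infty)$, we have $h(z)-z\le h(0.7)-0.7<0.591$. Hence $(\log\ell)'(z)=-1/(h(z)-z)<-1.69$ there. Also $s'\ge y+1$, and for $i\ge2$,

$$x_i-\mu=2y+(i-2)s\ge y+0.7+3.6(i-2).$$

Consequently,

$$G(s)=ss'+s\Big(\ell(s')+\sum_{i=2}^N\ell(x_i-\mu)\Big)\le ss'+s\,\ell(y)\Big(e^{-1.69}+\frac{e^{-1.183}}{1-e^{-6}}\Big)<ss'+0.492\,s\,\ell(y).$$

Thus $G(s')>G(s)$, and $s$ is not a global minimizer of $D$. ∎
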